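Claude

*Autonomous unpublished manuscript*

# A SHORT PROOF OF THE LUO–ZHANG EXTENSION OF THE FRANK–WOLFE THEOREM

**ABSTRACT**

Luo and Zhang proved that a quadratic function, convex or not, attains its infimum over a nonempty set defined by one convex quadratic inequality and finitely many linear inequalities, provided that the infimum is finite. We give a short, self-contained proof by induction on the number of variables. Its only tool is minimization along parallel lines, applied once in the original space and once in the coordinates of a paraboloid. It needs no error bound and no parametric quadratic programming, and it does not assume the Frank–Wolfe theorem. The same argument applies when the convex quadratic function is constrained to lie in any closed interval.

KEY WORDS: Frank–Wolfe theorem, attainment of the infimum, nonconvex quadratic programming, quadratic constraints.

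## 1 Introduction

An optimization problem with an unbounded feasible set may have a finite optimal value and still have no optimal solution. This paper is about classes of problems in which that cannot happen. Consider

$$\text{(P)}\qquad \begin{array}{ll}\text{minimize} & f_0(x)\\ \text{subject to} & f_i(x)\le 0,\quad i=1,\dots,m,\end{array}$$

where $x\in\mathbb R^n$ and $f_i(x)=\frac12x^TQ_ix+q_i^Tx+c_i$, with $Q_i$ symmetric, for $i=0,\dots,m$. Let $X$ be the feasible set.

Assume that $X$ is nonempty and that $f_0$ is bounded below on $X$. Frank and Wolfe [4] proved that (P) has an optimal solution when all constraints are linear. The main theorem of Luo and Zhang [8, Theorem 2] allows one of the constraints to be convex quadratic. Related existence results concern cubic objectives over polyhedra [1, 6], convex polynomial programs [2], nested closed sets [3], and convex sets without flat asymptotes [9]. Recently Lee, Li and Pham [7] extended the Luo–Zhang theorem to one convex polynomial constraint of any degree.

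The two proofs of the Luo–Zhang theorem known to us, in [8] and [7], follow a common plan. They eliminate variables by means of piecewise affine solutions of a parametric quadratic program, obtained from its Karush–Kuhn–Tucker system. They then reduce to a special polynomial over a polyhedron, and treat it with Hoffman's error bound [5] and asymptotic estimates. Both stages invoke the Frank–Wolfe theorem.

Still assuming that the feasible set is nonempty and the infimum finite, we prove attainment in the following situations.

(1) The function $f_1$ is convex and $f_2,\dots,f_m$ are affine. This is the Luo–Zhang theorem in full, and its proof is the contribution of this paper.

(2) The functions are as in (1), but the first constraint reads $f_1(x)\in I$ for a closed interval $I$.

(3) All of $f_1,\dots,f_m$ are convex and $f_0$ is quasi-convex on $X$. This known result yields the other two theorems of [8], and we include it for completeness.

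Several ingredients of our proof come from earlier work. Induction on the dimension is classical for linear constraints [4], and Plutenko [10, Theorem 4.1] gives a recent version that descends along rays to the boundary of the polyhedron. Eliminating a free variable by minimizing over it appears in [9, Proposition 4]. The restriction to a paraboloid, the resulting cubic, and the use of its dominant term are due to Luo and Zhang.

What we add is to apply the induction hypothesis to *every hyperplane section* of the curved feasible set. The linear constraints then become inactive along minimizing sequences. As a result, a one-variable minimization replaces parametric programming, and a single directional derivative, (3.3) below, replaces the error bound and the estimates.

Section 2 contains the one lemma we need. Section 3 proves (1) and (2), Section 4 proves (3), and Section 5 concludes.

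Throughout, "quadratic" means of degree at most two, and hyperplanes need not contain the origin. We write $\|\cdot\|$ for the Euclidean norm, $e_n$ for the last coordinate vector, and $\partial D$ for the boundary of $D$. A *minimizing sequence* is a sequence of feasible points whose objective values tend to the infimum.

## 2 Minimization along parallel lines

A polynomial in one variable that is bounded below on a nonempty closed subset of $\mathbb R$ attains its infimum there. Indeed, either it is constant, or its absolute value tends to infinity and minimizing sequences are bounded. This settles the case $n=1$ of the theorems below.

Let $D\subseteq\mathbb R^d$ be closed and let $v\ne0$. Call $z\in D$ a *$v$-endpoint* of $D$ if $z+tv\notin D$ for some values of $t$ arbitrarily close to $0$. Such a point lies in $\partial D$.

**Lemma 1** *Let $p$ be a polynomial bounded below on a closed set $D\subseteq\mathbb R^d$, and let $v\neq 0$.*

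*(i) For each $z\in D$ there is $z'\in D$ with $p(z')\le p(z)$ such that $z'$ is a $v$-endpoint of $D$ or $v^T\nabla p(z')=0$.*

*(ii) If $p$ is quadratic, the condition $v^T\nabla p(z')=0$ can be replaced by $z'\in H$, where $H$ is a hyperplane independent of $z$.*

**Proof:** Let $L=z+\mathbb Rv$. For (i), take a minimizer $z'$ of $p$ on $D\cap L$. If it is not a $v$-endpoint, the derivative of $p$ along $L$ vanishes there.

In (ii) the function $v^T\nabla p$ is affine. If it is not identically zero, its zeros lie in a hyperplane $H$, and (i) applies. Otherwise $p$ is constant on $L$, and we take $H=v^\perp$. Then $D\cap L$ either contains a $v$-endpoint of $D$, or is all of $L$ and so meets $H$. **Q.E.D.**

## 3 The case of one convex quadratic constraint

**Theorem 1** (Luo and Zhang [8, Theorem 2]) *Let $f_0$ be any quadratic function, let $f_1$ be convex quadratic, and let $f_2,\dots,f_m$ be affine. If $X$ is nonempty and $f_0$ is bounded below on $X$, then (P) has an optimal solution.*

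**Proof:** Let $C$ be the polyhedron defined by $f_2,\dots,f_m$. Its boundary $\partial C$ is covered by finitely many hyperplanes. We use induction on $n$. Let $n\ge2$, and suppose that the infimum $\alpha$ is not attained. Then

$$\text{no minimizing sequence lies in the union of a bounded set and finitely many hyperplanes.}\tag{3.1}$$

Otherwise some subsequence would be bounded or would lie in one hyperplane. In the first case a cluster point attains $\alpha$. In the second, the restriction of (P) to that hyperplane is a problem of the same type in $n-1$ variables with infimum $\alpha$, which is attained by induction.

By completing squares we can choose affine coordinates $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$ in which the convex function $f_1$ has one of the forms

$$\text{(a) } f_1 \text{ is independent of } t,\qquad \text{(b) } f_1=\|x\|^2+c,\qquad \text{(c) } f_1=\|y\|^2-t.$$

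Apply Lemma 1(ii), with $p=f_0$, $D=X$ and $v=e_n$, to each term of a minimizing sequence. This gives a new minimizing sequence $\{x^k\}$. By (3.1), only finitely many of its terms lie in $H\cup\partial C$, and we discard them. Each remaining $x^k$ is an $e_n$-endpoint of $X$ in the interior of $C$. Hence $f_1(x^k)=0$ and $f_1$ depends on $t$. This excludes (a). Form (b) is excluded because $\{x^k\}$ would be bounded. Thus (c) holds, and

$$x^k=\varphi(y^k),\qquad\text{where }\ \varphi(y):=(y,\|y\|^2).$$

Now put $D=\varphi^{-1}(C)$ and $p=f_0\circ\varphi$. Since $\varphi$ is continuous, $D$ is closed and $\varphi(\partial D)\subseteq\partial C$. Since $\varphi(D)\subseteq X$, we have $p\ge\alpha$ on $D$. Also $p(y^k)\to\alpha$. Substituting $t=\|y\|^2$ into the quadratic $f_0$ gives

$$p(y)=\gamma\|y\|^4+(w^Ty)\|y\|^2+r(y),\tag{3.2}$$

with $\gamma\in\mathbb R$, $w\in\mathbb R^{n-1}$ and $r$ quadratic. There are three cases.

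*Case 1.* $\gamma\ne0$. Then $|p(y)|\to\infty$ as $\|y\|\to\infty$. So $\{y^k\}$ is bounded, and hence so is $\{x^k\}$.

*Case 2.* $\gamma=0$ and $w=0$. Then $p$ is quadratic. Apply Lemma 1(ii) to the points $y^k$, with any fixed $v\ne0$, and call the resulting hyperplane $H'$. The images of the new points under $\varphi$ form a minimizing sequence in the union of $\partial C$ and the hyperplane $H'\times\mathbb R$.

*Case 3.* $\gamma=0$ and $w\ne0$. Then

$$w^T\nabla p(y)=\|w\|^2\|y\|^2+2(w^Ty)^2+w^T\nabla r(y).\tag{3.3}$$

The last term is affine, so the zero set $Z$ of (3.3) is bounded. Apply Lemma 1(i) to the points $y^k$, with $v=w$. The images of the new points under $\varphi$ form a minimizing sequence in the union of $\partial C$ and the bounded set $\varphi(Z)$.

Each case contradicts (3.1). **Q.E.D.**

Taking $f_1\equiv0$ gives the Frank–Wolfe theorem. The proof never used convexity of the set $X$, so it also covers an equality, a two-sided or a reverse convex constraint.

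**Corollary 1** *Theorem 1 remains true if the constraint $f_1(x)\le0$ is replaced by $f_1(x)\in I$, where $f_1$ is convex quadratic and $I\subseteq\mathbb R$ is any closed interval.*

**Proof:** Follow the preceding proof until each $x^k$ is an $e_n$-endpoint of $X$ in the interior of $C$. Now $f_1$ depends on $t$, and $f_1(x^k)$ is an endpoint of $I$. Along a subsequence it is always the same endpoint $b$. Subtract $b$ from $f_1$ and from $I$, and in case (c) translate $t$ to restore the form $\|y\|^2-t$. The rest of the proof uses only that $f_1(x^k)=0$ and that every point of $C$ with $f_1=0$ is feasible. **Q.E.D.**

Two examples from [8] mark the limits of Theorem 1.

**Example 1.** The function $x_1^2$ has infimum $0$ subject to $x_1x_2\ge1$ and $x_2\ge 0$, but it is positive at every feasible point. So an indefinite $Q_1$ cannot be allowed in general.

**Example 2.** Subject to $x_1^2\le x_3$ and $x_2^2\le x_4$, we have

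$$x_1^2-2x_1x_2+x_3x_4\ \ge\ x_1^2+(x_1x_2-1)^2-1\ >\ -1.$$

The left side tends to $-1$ along the feasible points $(1/k,\,k,\,1/k^2,\,k^2)$. So a second convex quadratic constraint cannot be allowed in general.

## 4 Quasi-convex objectives and convex quadratic systems

Any number of convex quadratic constraints is permitted if $f_0$ is *quasi-convex on $X$*, that is, if all sets $\{x\in X: f_0(x)\le\beta\}$ are convex. The next statement contains Theorem 3 and Corollary 2 of [8], and is itself a special case of [9, Corollary 3]. Its proof is the recession argument of [2] and [9, Theorem 1], specialized to quadratics, and we claim no novelty for it.

**Theorem 2** *Let $f_1,\dots,f_m$ be convex quadratic functions, with $X$ nonempty. If the quadratic function $f_0$ is quasi-convex and bounded below on $X$, then (P) has an optimal solution.*

**Proof:** We use induction on $n$. Let $n\ge2$, and suppose that the infimum is not attained. By induction, $X$ lies in no hyperplane. Any minimizing sequence satisfies $\|x^k\|\to\infty$, and we choose one with $x^k/\|x^k\|\to u$.

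Fix $x\in X$. The closed convex set $\{z\in X:f_0(z)\le f_0(x)\}$ contains $x$ and all but finitely many $x^k$. It therefore contains the ray $\{x+tu:t\ge0\}$. On this ray the polynomial $f_0$ is bounded, and hence constant. Thus the affine function $u^T\nabla f_0$ vanishes on $X$. As $X$ lies in no hyperplane, it vanishes identically, so $f_0$ is invariant under translation along $u$.

For $i\ge1$, the function $f_i$ is nonpositive on the same ray and $Q_i$ is positive semidefinite. Hence $Q_iu=0$ and $q_i^Tu\le0$, and

$$f_i(z+tu)=f_i(z)+t\,q_i^Tu\qquad\text{for all } z\in\mathbb R^n,\ t\in\mathbb R.\tag{4.1}$$

Let $Y\supseteq X$ be the set defined by those constraints for which $q_i^Tu=0$. By (4.1), $Y$ is invariant under translation along $u$, and each $z\in Y$ satisfies $z+tu\in X$ for all large $t$. Consequently

$$f_0(X)=f_0(Y)=f_0(Y\cap u^\perp).$$

Moreover, $f_0$ is quasi-convex on $Y$, because every segment in $Y$ can be translated along $u$ into $X$. By induction, $f_0(Y\cap u^\perp)$ has a least element. Then so does $f_0(X)$, a contradiction. **Q.E.D.**

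**Corollary 2** ([8, Theorem 1]) *Let $f_1,\dots,f_m$ be convex quadratic. Suppose that the system $f_i(x)\le\epsilon_i^k$, $i=1,\dots,m$, is solvable for each term of a sequence of nonnegative vectors $\epsilon^k\to0$. Then the system $f_i(x)\le0$, $i=1,\dots,m$, is solvable.*

**Proof:** Minimize $s$ over the pairs $(x,s)$ with $s\ge0$ and $f_i(x)\le s$ for $i=1,\dots,m$. The infimum is $0$, and it is attained by Theorem 2. **Q.E.D.**

## 5 Conclusions

In a counterexample to the Luo–Zhang theorem with the fewest variables, a minimizing sequence would have to leave every hyperplane and every bounded set. At most two rounds of minimization along lines produce a sequence that fails to do so. Convexity of the constraint enters only through the normal forms (a)–(c). In particular, it supplies the positive definite term $\|w\|^2\|y\|^2$ in (3.3).

These normal forms are special to degree two. We have not reproved the theorem of Lee, Li and Pham [7] for convex polynomial constraints of higher degree, whose proof uses additional growth properties of convex polynomials.
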